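# THE OUT-AND-BACK LAPLACIAN: HOW FAR REWARD-FREE FEATURES CAN SHORTEN THE PLANNING HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Laplacian representations are learned from one behavior policy, without rewards, to make later control problems easier. This paper determines how much easier, for every irreducible behavior chain $P$. We measure a representation by the planning horizon needed when a linear combination of its features serves as the terminal value. Let $\tau_k$ be the inverse of the $(k+1)$-th smallest singular value of $I-P$. We construct a Laplacian, sampled by walking forward and then backward in time, whose lowest $2k$ eigenvectors reduce the planning horizon to order $\tau_k$, up to one logarithm, for all rewards and discount factors. It suffices that the behavior policy covers the comparator's states, or that its mistakes are recoverable. A lower bound for every chain shows that no features improve this guarantee, beyond the logarithm and a constant factor in their number. The Chung Laplacian and all forward-sampled Laplacians can be exponentially worse. On an $n$-state task of horizon $H$, their lowest $n-3$ eigenvectors require planning horizon $\Omega(H)$, whereas four of ours require $O(\log nH)$. Finally, reverse transitions can be avoided by using both ends of two forward-sampled spectra.

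## 1 INTRODUCTION

Laplacian eigenvectors are used in reinforcement learning (RL) as value bases (Mahadevan & Maggioni, 2007), for reward shaping (Wu et al., 2019), and for planning (Shehmar et al., 2026). In each case a few features should carry the long-range structure of the environment, leaving only short-range reasoning to the agent. This is not obviously possible. The features describe one policy, while control concerns other policies and rewards not yet seen.

On non-reversible chains it is also unclear which Laplacian to use. Anonymous (2027) showed that forward multi-step sampling, as in ALLO (Gomez et al., 2024), does not target the eigenvectors of the directed Laplacian of Chung (2005). Their method, DALLO, restores this target by interleaving forward and reverse steps at random. They left open when the difference matters for control.

We show that neither target is adequate for control in general, and we identify one that is nearly optimal on every chain. Consider a task of horizon $H$ and a planner that looks ahead about $T\ll H$ steps, then consults a linear function of the features.

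1. **Upper bound (Theorem 1).** With $2k$ eigenvectors of the *out-and-back Laplacian*, the planner loses $\widetilde O(C\tau_k/T)$ against any policy whose state occupancy is at most $C$ times the stationary distribution. A similar bound holds without coverage on recoverable tasks. Neither the features nor the bound depend on the reward or on $H$.
2. **Lower bound (Theorem 2).** For every chain and any $N$ features, some recoverable task forces a loss of order $\min\{1,H/T,\tau_{2N+1}/T\}$.
3. **Separation (Theorem 3).** The ALLO and DALLO targets can fail to shorten the horizon by more than a constant factor, even when all but three eigenvectors are kept.

The upper bound under coverage does not approximate the optimal value function. It uses the value of an agent that is occasionally forced to follow the behavior policy. This value lies close to the feature span, and we show that it is a good terminal value for a planner that is never interrupted.

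## 2 RELATED WORK

**Guarantees for spectral features.** Giorgi et al. (2026) bound the error of Chung features in evaluating the sampling policy. Dubail et al. (2025) show that shifting a fixed policy's successor measure in time makes it approximately low rank. For control, Chandrasekar & Machado (2026) bound the effect of projecting a smooth reward onto Laplacian eigenvectors. Ollivier (2025) finds optimal successor-feature bases under strong regularization toward the behavior policy. Our guarantees concern the unregularized return of the executed policy, for arbitrary bounded rewards.

**Horizon reduction.** The planner we study is the multiple-step greedy policy of Efroni et al. (2018), in the heuristic-guided form of Cheng et al. (2021). Lemma 1 is a version of the latter's analysis, which also identifies the benefit of a heuristic lying below the planner's value. Our contribution is to find such heuristics, for all tasks, near one small space. Lee et al. (2025) deflate any number of slow modes in policy evaluation. For control they deflate only the constant mode, because the other modes change with the policy.

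**Non-reversible chains.** Composing a kernel with its reversal is the multiplicative reversibilization of Fill (1991). Singular functions of transfer operators are established in model reduction (Froyland, 2013; Koltai et al., 2018). Chatterjee (2023) introduced $\tau_1$ as a relaxation time. We give the higher $\tau_k$ a meaning in control.

## 3 BACKGROUND

**Setting.** The environment has a set $\mathcal S$ of $n$ states, finitely many actions, and transition matrices $\mathcal P_a$. A behavior policy $\pi$ induces an irreducible chain $P$ with stationary distribution $\mu$, whose smallest entry is $\mu_{\min}$. We write $\nu f=\sum_s\nu(s)f(s)$.

Inner products, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$, singular values and projections are weighted by $\mu$. The operator norm for $\|\cdot\|_2$ is $\|\cdot\|$. The adjoint of $X$ is $X^*$, so $P^*$ is the time reversal, and $\operatorname{Sym}X=(X+X^*)/2$. Let $L=I-P$ have singular values $0=\sigma_1<\sigma_2\le\dots\le\sigma_n\le2$, and set

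$$\tau_k=1/\sigma_{k+1}\ge\tfrac12,\qquad \Lambda=\log_2(256\,\tau_1/\mu_{\min}).$$

**Sampled Laplacians.** If a kernel $X$ preserves $\mu$, and $s\sim\mu$, $s'\sim X(s,\cdot)$, then expanding the square gives

$$\tfrac12\,\mathbb E\big[(f(s)\mp f(s'))^2\big]=\langle f,(I\mp\operatorname{Sym}X)f\rangle. \tag{1}$$

Minimizing over orthonormal features yields the lowest eigenvectors of $I-\operatorname{Sym}X$ with the minus sign, and the highest with the plus sign.

For a random lag $K\ge1$, we call $I-\operatorname{Sym}\mathbb E[P^K]$ a *forward Laplacian*. A geometric lag gives ALLO's target. The lag $K=1$ gives the Chung Laplacian in weighted coordinates, whose ordered eigenvectors DALLO targets at every discount (Anonymous, 2027).

**Tasks.** A task is a reward $r(s,a)\in[0,1]$ and a discount $\gamma=1-1/H$ with $H\ge2$. Let $\mathcal T$ and $\mathcal T_\pi$ be the optimal and behavior Bellman operators. Let $V^\star\in[0,H]^{\mathcal S}$ be the optimal value, attained by $\pi^\star$. For a policy $\pi'$ and an initial distribution $\rho$, let $d_\rho^{\pi'}$ be the normalized discounted state occupancy. Define the return and the coverage coefficient by

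$$J_\rho(\pi')=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)\in[0,1],\qquad C_\rho(\pi')=\max_s\frac{d_\rho^{\pi'}(s)}{\mu(s)}\ge1 .$$

A task is *$\kappa$-recoverable*, for $\kappa\ge1$, if $V^\star-\mathcal T_\pi V^\star\le\kappa$ (cf. Ross et al., 2011). In a deterministic maze whose moves can each be undone in one step, $V^\star(s')\ge\gamma V^\star(s)$ along every transition. Every task in such a maze is therefore $2$-recoverable.

**Planning with a heuristic.** Fix a planning horizon $T\ge1$, and put $\lambda=1-1/T$ and $\beta=\gamma\lambda$. Given a heuristic $h:\mathcal S\to\mathbb R$, let $W_h$ be the unique solution of

$$W_h=\mathcal T\big(\lambda W_h+(1-\lambda)h\big), \tag{2}$$

and let $\pi_h$ be any stationary policy attaining the maximum in (2). The planner thus looks ahead a geometric number of steps with mean $T$, then collects $h$. Equivalently, $\pi_h$ is optimal for the shaped reward $r+\gamma\mathcal P_ah-h$ (Ng et al., 1999) at the smaller discount $\beta$. We always evaluate $\pi_h$ on the original task.

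## 4 THE OUT-AND-BACK LAPLACIAN

### 4.1 The sampler

Fix integers $1\le k\le n/2$ and $m\ge1$. Define

$$\tau=1+4\tau_k,\quad q=1-1/\tau,\quad Q=(1-q)P(I-qP)^{-1},\quad B=Q^m,\quad \ell=m\tau\ge3 .$$

Then $B=\mathbb E[P^K]$, where $K$ is a sum of $m$ independent geometric lags of mean $\tau$, so that $\mathbb EK=\ell$.

Starting from $s\sim\mu$, take $K$ forward steps and then $K'$ reverse steps, with $K'$ an independent copy of $K$. By (1), the endpoints give an unbiased estimate of the energy of the *out-and-back Laplacian* $I-BB^*$. This sampler uses the same two kernels as DALLO, but takes all the forward steps first.

We call a feature space $\mathcal F$ *admissible* if it contains the constants and its orthogonal projection $\Pi$ satisfies

$$\|(I-\Pi)B\|\le\eta:=3\cdot2^{-m}. \tag{3}$$

**Proposition 1.** *The lowest $2k$ eigenvectors of $I-BB^*$ span an admissible space. If $P$ is reversible, so do the lowest $k$ eigenvectors of $L$.*

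No eigengap is assumed, and ties may be broken arbitrarily. By the second statement, the guarantees below also hold for ordinary Laplacian features on reversible chains.

### 4.2 Forward samples suffice

The reverse kernel may be hard to sample. Anonymous (2027) trace the bias of forward sampling to the mixed products missing from a symmetrized power. The same observation lets us recover those products from forward quantities:

$$BB^*+B^*B=4(\operatorname{Sym}B)^2-2\operatorname{Sym}(B^2). \tag{4}$$

**Proposition 2.** *The lowest $2k$ and highest $2k$ eigenvectors of $I-\operatorname{Sym}B$, together with the highest $2k$ eigenvectors of $I-\operatorname{Sym}(B^2)$, span an admissible space.*

Both operators are forward Laplacians, so (1) applies to pairs from ordinary trajectories. Both propositions are proved in Appendix A.

### 4.3 Control guarantees

**Theorem 1.** *Let $m\ge\Lambda$ and let $\mathcal F$ be admissible. Consider any environment whose behavior policy induces $P$, any task, and any $T\ge1$.*

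*(a) There is $h\in\mathcal F$ such that, for all initial distributions $\rho$ and all policies $\pi'$,*
$$J_\rho(\pi')-J_\rho(\pi_h)\le 4\,C_\rho(\pi')\,\ell/T .$$

*(b) If the task is $\kappa$-recoverable, there is $h\in\mathcal F$ such that, for all $\rho$,*
$$J_\rho(\pi^\star)-J_\rho(\pi_h)\le7\kappa\,\ell/T .$$

With $m=\lceil\Lambda\rceil$ we have $\ell\le6\tau_k\lceil\Lambda\rceil$. The global relaxation time $\tau_1$ therefore enters only through a logarithm, and $H$ does not enter at all. Part (a) requires no coverage of actions, and none of the states that $\pi_h$ itself visits.

The proof, in Appendix B, rests on two lemmas.

**Lemma 1.** *If $W_{h_0}\ge h_0$ and $\|h-h_0\|_\infty\le e$, then for all $\rho$ and $\pi'$,*
$$J_\rho(\pi')-J_\rho(\pi_h)\le\frac{d_\rho^{\pi'}(W_{h_0}-h_0)+4e}{T}.$$

We thus need a heuristic that lies below its own planned value everywhere, is close to that value on average, and is nearly in $\mathcal F$.

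**Lemma 2.** *If $\min\{T,H\}\ge4\ell$, then every task has a heuristic $h_0$ such that:*

1. *$0\le h_0\le W_{h_0}\le H$ and $Lh_0\ge-1$ pointwise;*
2. *$\mu(W_{h_0}-h_0)\le2\ell$;*
3. *$h_0=BMW_{h_0}$ for an operator $M$ with $\|M\|\le3$ that maps constants to constants.*

To construct $h_0$, imagine interrupting the agent with probability $1/T$ at each step. It must then follow $\pi$, unrewarded, for $m$ geometric stages, and a new interruption restarts the count. We let $h_0$ be the optimal value at the start of an interruption. Item 1 holds because interruptions never help. Item 2 holds because following $\pi$ preserves $\mu$. Item 3 holds because control returns only after all $m$ stages.

The dependence on $\mu_{\min}$ can be exchanged for a logarithmic dependence on $H$ and on all-policy coverage. The number of states then plays no role.

**Proposition 3.** *Suppose that under every policy started from $\rho$, the state distribution at each time is at most $C_\infty\mu$. Then Theorem 1(a) holds for this $\rho$ with the condition $m\ge\Lambda$ replaced by $m\ge\log_2(9H\sqrt{C_\infty})$.*

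### 4.4 Finding the weights

The heuristic in Theorem 1(a) can be found without solving a long-horizon problem.

**Proposition 4.** *Let $m\ge2\log_2(12H/\mu_{\min})$ and $\min\{T,H\}\ge4\ell$, and let $\mathcal F$ be admissible of dimension $N$. A heuristic satisfying the conclusion of Theorem 1(a) can be computed in $O(N^2\log(H/\mu_{\min}))$ ellipsoid steps. Each step solves (2) once and otherwise uses only policy evaluations at discount at most $\beta$.*

The proof appears in Appendix C.

### 4.5 Limits of all linear representations

We now allow arbitrary features, which may depend on $P$, $H$ and $T$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every irreducible $P$, every $H\ge2$ and $T\ge1$, and every space $\mathcal F$ of dimension at most $N$.*

*(a) If $2N+2\le n$, there are an environment, a behavior policy inducing $P$, and a $1$-recoverable task of horizon $H$ such that, for all $h\in\mathcal F$ and all $\rho$,*
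$$J_\rho(\pi^\star)-J_\rho(\pi_h)\ge c\min\{1,\ H/T,\ \tau_{2N+1}/T\}.$$

*(b) Let $j=4N+4\le n$. Suppose that orthonormal right singular vectors $\psi_1,\dots,\psi_j$ of $L$, for $\sigma_1,\dots,\sigma_j$, satisfy $\sum_i\psi_i(s)^2\le Aj$ at every state. Then there is such a task with $C_\mu(\pi^\star)\le2$ and loss at least $cA^{-6}\min\{1,H/T,\tau_{4N+3}/T\}$.*

The proof appears in Appendix D. To compare the two theorems, let $\mathfrak R_N$ be the minimax loss of $N$ features. That is, we minimize over $\mathcal F$, maximize over environments consistent with $P$ and $1$-recoverable tasks of horizon $H$, minimize over $h\in\mathcal F$, and maximize over $\rho$. Lemma 1 with $h=h_0=0$ always gives loss at most $H/T$. Theorems 1(b) and 2(a) therefore give the following.

**Corollary 1.** *There are absolute constants $c,c'>0$ such that, for every irreducible chain and $2\le N\le n/2-1$,*
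$$c\min\Big\{1,\frac HT,\frac{\tau_{2N+1}}T\Big\}\ \le\ \mathfrak R_N\ \le\ c'\min\Big\{1,\frac HT,\frac{\Lambda\,\tau_{\lfloor N/2\rfloor}}T\Big\}.$$
*The out-and-back eigenvectors attain the upper bound for all $H$ and $T$ simultaneously.*

The factor $\Lambda$ cannot be removed in general (Appendix D.3).

## 5 WHAT THE CHUNG AND FORWARD LAPLACIANS MISS

**Theorem 3.** *There is an absolute constant $H_0$ with the following property. For all $n\ge5$ and $H\ge H_0$, there are an $n$-state, two-action environment with uniform behavior policy, a task of horizon $H$, and a policy $\pi'$ with $C_\mu(\pi')\le2$ such that:*

*(a) If $\mathcal F$ is spanned by the lowest $N\le n-3$ eigenvectors of any forward Laplacian, including the Chung Laplacian, then*
$$J_\mu(\pi')-J_\mu(\pi_h)\ge1/10\qquad\text{for all }h\in\mathcal F\text{ and all }T\le H/12 .$$

*(b) For every $T$, the span of the lowest four out-and-back eigenvectors contains an $h$ with $J_\mu(\pi')-J_\mu(\pi_h)=O(\log(nH)/T)$.*

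The environment is a directed cycle through a poor base state, an upward gate, a rewarding plateau and a downward gate. After symmetrization the two gates look alike, so the low eigenvectors value both halfway between base and plateau. If the heuristic rates the plateau modestly, the planner never climbs. If it rates the plateau highly, the planner waits forever on the downward gate. The eigenvector that tells the gates apart is among the highest three, which explains the form of Proposition 2. The proof appears in Appendix E.

## 6 CONCLUSION

The singular values of $I-P$ govern the trade-off between the number of reward-free features and the planning horizon. Out-and-back eigenvectors attain this trade-off on every chain, up to one logarithm and a constant factor in dimension. Ordinary Laplacian features attain it on reversible chains. Without reversibility, both the Chung and the forward-sampled targets can miss it exponentially.

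Our results concern population eigenspaces. We have not analyzed the number of samples needed to reach the accuracy (3), and we report no experiments. The lower bounds apply to linear heuristics in the planner (2). Nonlinear readouts and other planners remain to be studied.

## REFERENCES

Anonymous. Directed Laplacian representation learning for non-reversible Markov chains in RL. Under review at *ICLR*, 2027.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8, 2015.

B. Carl and H. Triebel. Inequalities between eigenvalues, entropy numbers, and related quantities of compact operators in Banach spaces. *Mathematische Annalen*, 251, 1980.

S. Chandrasekar and M. C. Machado. The Laplacian keyboard: Beyond the linear span. arXiv:2602.07730, 2026.

S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.

C.-A. Cheng, A. Kolobov, and A. Swaminathan. Heuristic-guided reinforcement learning. *NeurIPS*, 2021.

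F. Chung. Laplacians and the Cheeger inequality for directed graphs. *Annals of Combinatorics*, 9, 2005.

D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 51, 2003.

B. Dubail, S. Stojanovic, and A. Proutiere. Shift before you learn: Enabling low-rank representations in reinforcement learning. arXiv:2509.05193, 2025.

Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.

J. A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Annals of Applied Probability*, 1, 1991.

G. Froyland. An analytic framework for identifying finite-time coherent sets in time-dependent dynamical systems. *Physica D*, 250, 2013.

T. Giorgi, P. Olivieri, K. Jiang, L. Toni, and M. Papini. Impact of connectivity on Laplacian representations in reinforcement learning. *ICML*, 2026.

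D. Gomez, M. Bowling, and M. C. Machado. Proper Laplacian representation learning. *ICLR*, 2024.

R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

P. Koltai, H. Wu, F. Noé, and C. Schütte. Optimal data-driven estimation of generalized Markov state models for non-equilibrium dynamics. arXiv:1801.04254, 2018.

J. Lee, A. Rakhsha, E. K. Ryu, and A. Farahmand. Deflated dynamics value iteration. *TMLR*, 2025.

S. Mahadevan and M. Maggioni. Proto-value functions: A Laplacian framework for learning representation and control in Markov decision processes. *JMLR*, 8, 2007.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

Y. Ollivier. Which features are best for successor features? arXiv:2502.10790, 2025.

S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

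D. Shehmar, M. Schlegel, M. E. Taylor, and M. C. Machado. Laplacian representations for decision-time planning. *ICML*, 2026.

Y. Wu, G. Tucker, and O. Nachum. The Laplacian in RL: Learning representations with efficient approximations. *ICLR*, 2019.

## A PROOFS OF THE SPECTRAL RESULTS

Write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of $X$. Every kernel preserving $\mu$ has norm at most one, by Jensen's inequality. In particular $\langle f,Lf\rangle\ge0$, so

$$\|(I+4\tau_kL)f\|_2\ge4\tau_k\|Lf\|_2 .$$

By the min–max principle, the $(k+1)$-th smallest singular value of $I+4\tau_kL$ is at least $4$. Since $Q=P(I+4\tau_kL)^{-1}$, we have $s_1(Q)\le1$ and $s_{k+1}(Q)\le1/4$.

Horn's inequality states that $\prod_{i\le j}s_i(XY)\le\prod_{i\le j}s_i(X)s_i(Y)$ (Horn & Johnson, 1991, Theorem 3.3.4). With $j=2k$ it gives $s_{2k}(Q^m)^{2k}\le4^{-km}$. Applying this also with $2m$ in place of $m$,

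$$s_{2k}(B)\le2^{-m},\qquad s_{2k}(B^2)\le4^{-m}. \tag{5}$$

### A.1 Proof of Proposition 1

The lowest eigenvectors of $I-BB^*$ are the leading left singular vectors of $B$, so (5) gives (3). The constant function is an eigenvector of $BB^*$ with eigenvalue $1$. All discarded eigenvalues of $BB^*$ are less than $1$, so the constants lie in $\mathcal F$.

If $P$ is reversible, $Q$ acts on the $i$-th eigenvector of $L$ by the factor $(1-\sigma_i)/(1+4\tau_k\sigma_i)$. For $i>k$ this has modulus at most $1/5$, and the first eigenvector is constant. □

### A.2 Proof of Proposition 2

For any $X$, the bound $|\langle f,Xf\rangle|\le s_{2k}(X)\|f\|_2^2$ holds on a subspace of codimension $2k-1$. Thus $\operatorname{Sym}X$ has fewer than $2k$ eigenvalues above $s_{2k}(X)$, and fewer than $2k$ below $-s_{2k}(X)$. By (5), $\mathcal F$ contains the constants, and every unit vector $f\perp\mathcal F$ satisfies

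$$\|(\operatorname{Sym}B)f\|_2\le2^{-m},\qquad\langle f,\operatorname{Sym}(B^2)f\rangle\ge-4^{-m}.$$

Identity (4) now gives $\|B^*f\|_2^2\le6\cdot4^{-m}$. Hence $\|(I-\Pi)B\|=\|B^*(I-\Pi)\|\le\eta$. □

## B PROOFS OF THE CONTROL GUARANTEES

Equation (2) is a Bellman equation with discount $\beta$. Maximizing over stationary policies,

$$W_h=\max_{\pi'}\,(I-\beta P_{\pi'})^{-1}\Big(r_{\pi'}+\frac\gamma TP_{\pi'}h\Big). \tag{6}$$

Thus $W_h$ is monotone and convex in $h$. For constants $c$,

$$W_{h+c}=W_h+\theta c,\qquad\theta:=\frac{\gamma(1-\lambda)}{1-\beta}\le\gamma .$$

In particular $\|W_h-W_{h'}\|_\infty\le\|h-h'\|_\infty$.

### B.1 Proof of Lemma 1

For any function $Y$ and any policy $\pi'$, telescoping shows that $J_\rho(\pi')-(1-\gamma)\rho Y$ is the mean of $r+\gamma\mathcal P_aY-Y$ under the state-action occupancy of $\pi'$.

Take $Y=\lambda W_h+(1-\lambda)h$. By (2), the integrand is at most $W_h-Y=(W_h-h)/T$, with equality for the actions of $\pi_h$. Therefore

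$$J_\rho(\pi')-J_\rho(\pi_h)\le\frac1T\big(d_\rho^{\pi'}-d_\rho^{\pi_h}\big)(W_h-h). \tag{7}$$

The function $W_h-h$ is within $2e$ of $W_{h_0}-h_0\ge0$ at every state, which gives the claim. □

### B.2 Proof of Lemma 2

*Item 1.* Consider the system

$$\begin{aligned}U_0&=\mathcal T\big(\lambda U_0+(1-\lambda)U_m\big),\\ U_j&=\gamma P\big(\lambda qU_j+\lambda(1-q)U_{j-1}+(1-\lambda)U_m\big),\qquad1\le j\le m.\end{aligned} \tag{8}$$

Its right side is a $\gamma$-contraction in the supremum norm. It preserves the closed set $\{H\ge U_0\ge\dots\ge U_m\ge0\}$. Indeed, on this set the arguments in parentheses are nonincreasing in $j$, and $\gamma PY\le\mathcal TY\le H$ whenever $0\le Y\le H$. The fixed point therefore lies in this set.

Put $h_0=U_m$. The first equation says that $U_0=W_{h_0}$, so $0\le h_0\le W_{h_0}\le H$. The last equation gives $h_0\ge\gamma Ph_0$, so $Lh_0\ge-(1-\gamma)Ph_0\ge-1$.

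*Item 2.* Let $Q_\beta=(1-q)\beta P(I-q\beta P)^{-1}$. Solving (8) for $U_j$ gives

$$U_j=Q_\beta U_{j-1}+\frac\gamma T(I-q\beta P)^{-1}Ph_0 .$$

Iterating,

$$h_0=Q_\beta^mW_{h_0}+Fh_0,\qquad F:=\frac\gamma TP(I-q\beta P)^{-1}\sum_{i=0}^{m-1}Q_\beta^i . \tag{9}$$

Both $Q_\beta^m$ and $F$ are power series in $P$ with nonnegative coefficients. Substituting $1$ for $P$ shows that their coefficients sum to

$$\zeta:=\mathbb E\beta^K\qquad\text{and}\qquad\frac\gamma T\cdot\frac{1-\zeta}{1-\beta}=\theta(1-\zeta),$$

respectively. We have $1-\zeta\le(1-\beta)\ell$ and $1-\beta\le1/T+1/H\le1/(2\ell)$. Hence $\zeta\ge1/2$ and $\|F\|\le\ell/T\le1/4$.

Average (9) under $\mu$, and use $1-\theta=(1-\gamma)/(1-\beta)$. This gives

$$\zeta\,\mu(W_{h_0}-h_0)=(1-\zeta)(1-\theta)\,\mu h_0\le\ell(1-\gamma)\,\mu h_0\le\ell ,$$

which proves item 2.

*Item 3.* Factor $Q_\beta=QX$, where

$$X=\beta(I-qP)(I-q\beta P)^{-1}=\beta\big[I-q(1-\beta)P(I-q\beta P)^{-1}\big].$$

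Then $\|X\|\le1+(1-\beta)\tau$, so $\|X^m\|\le\exp((1-\beta)\ell)\le\exp(1/2)$. All these operators are functions of $P$, so they commute and map constants to constants. By (9), $h_0=BMW_{h_0}$ with $M=(I-F)^{-1}X^m$, and $\|M\|\le\frac43\exp(1/2)<3$. □

### B.3 Proof of Theorem 1

We use $\|f\|_\infty\le\mu_{\min}^{-1/2}\|f\|_2$ and $\|f\|_2\le\mu_{\min}^{-1/2}\|f\|_1$. If $Lf\ge-1$, then $\|Lf\|_1\le2$, because $Lf$ has mean zero. Consequently

$$Lf\ge-1\quad\Longrightarrow\quad\|f-\mu f\|_2\le\tau_1\|Lf\|_2\le2\tau_1\mu_{\min}^{-1/2}. \tag{10}$$

Since $m\ge\Lambda$, we also have $\eta\le3\mu_{\min}/(256\tau_1)$.

*(a)* If $T<4\ell$, the bound is trivial. If $H<4\ell$, apply Lemma 1 with $h=h_0=0$ and $0\le W_0\le H$.

Otherwise take $h_0$ from Lemma 2 and set $h=\Pi h_0$. The operator $(I-\Pi)BM$ annihilates constants, so

$$\|h-h_0\|_2\le3\eta\,\|W_{h_0}-\mu h_0\|_2 . \tag{11}$$

Items 1 and 2, together with (10), give $\|W_{h_0}-\mu h_0\|_2\le2(\ell+\tau_1)\mu_{\min}^{-1/2}$. Since $\tau_1\ge1/2$,

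$$\|h-h_0\|_\infty\le\frac{6\eta(\ell+\tau_1)}{\mu_{\min}}\le\frac{18}{256}(2\ell+1)\le\frac\ell4 .$$

Because $W_{h_0}-h_0\ge0$, item 2 also gives $d_\rho^{\pi'}(W_{h_0}-h_0)\le2C_\rho(\pi')\ell$. Lemma 1 bounds the loss by $(2C_\rho(\pi')+1)\ell/T$.

*(b)* Take $h_0=V^\star$, so that $W_{h_0}=h_0$. The function

$$LV^\star=r_\pi+(V^\star-\mathcal T_\pi V^\star)-(1-\gamma)PV^\star$$

takes values in $[-1,1+\kappa]$. Hence $V^\star-BV^\star=\mathbb E\sum_{t<K}P^tLV^\star$ is uniformly within $(1+\kappa/2)\ell$ of a constant. By (3) and (10),

$$\|(I-\Pi)BV^\star\|_\infty\le2\eta\tau_1/\mu_{\min}\le1/4 .$$

Lemma 1 thus applies with $e=(1+\kappa/2)\ell+1/4$, and $4e\le7\kappa\ell$. □

### B.4 Proof of Proposition 3

Treat the cases $T<4\ell$ and $H<4\ell$ as above, and otherwise take the same $h_0$ and $h$. Put $e=|h-h_0|$ and $w=|W_h-W_{h_0}|$, which are now functions. By (11), $\|e\|_2\le3\eta H\le C_\infty^{-1/2}$.

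Equation (2) gives $w\le\max_a\mathcal P_a(\lambda w+(1-\lambda)e)$. Let $\pi''$ attain the maximum. Iterating,

$$w\le(1-\lambda)\sum_{t\ge1}\lambda^{t-1}P_{\pi''}^te .$$

For any occupancy $d$ from $\rho$ and any $t\ge0$, the distribution $dP_{\pi''}^t$ is a mixture of state distributions reached from $\rho$. It is therefore at most $C_\infty\mu$, and by Cauchy–Schwarz it gives $e$ mean at most one. So $de\le1$ and $dw\le1$. By (7), the loss is at most $(2C_\rho(\pi')\ell+4)/T\le4C_\rho(\pi')\ell/T$. □

## C PROOF OF PROPOSITION 4

Define $\Psi h=Q_\beta^mW_h+Fh$. By Appendix B, $\Psi$ is monotone and coordinatewise convex, and $\Psi(h+c)=\Psi h+\theta c$. It is thus a contraction, with fixed point $h_0$ by (9). In the spirit of de Farias & Van Roy (2003), consider the convex program

$$\min\{\mu h:\ h\in\mathcal F,\ \|h\|_2\le2H,\ h\ge\Psi h\}.$$

Iterating the last constraint shows that every feasible $h$ satisfies $h\ge h_0$.

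Let $c=\mu_{\min}/4$ and $\xi=c/(4H)$. By (11) and the choice of $m$, $\|\Pi h_0-h_0\|_\infty\le3\eta H\mu_{\min}^{-1/2}\le\xi$. Suppose $h\in\mathcal F$ is within $\xi\mu_{\min}^{1/2}$ of $\Pi h_0+c$ in $\|\cdot\|_2$. Then $\|h-h_0-c\|_\infty\le2\xi$, and so

$$\Psi h\le h_0+\gamma c+2\xi=h_0+c-2\xi\le h .$$

The feasible set therefore contains this ball, and the minimum is at most $\mu h_0+c$.

For a convex set in $\mathbb R^N$ with outer radius $R$ and inner radius $R'$, the ellipsoid method finds a feasible $\delta$-minimizer of a unit linear functional with $O(N^2\log(R^2/(R'\delta)))$ separation queries (Bubeck, 2015, Theorem 2.4). To answer a query, compute $W_h$ and $\Psi h$. If a constraint $h(s)\ge\Psi h(s)$ fails, fixing the policy $\pi_h$ in (6) gives a separating hyperplane.

With $\delta=\mu_{\min}/2$, the output satisfies $h\ge h_0$ and $\mu(h-h_0)\le\mu_{\min}$. Hence $\|h-h_0\|_\infty\le1$, and Lemmas 1 and 2 complete the proof. □

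## D PROOFS OF THE REPRESENTATION LIMITS

Let $\mathcal G$ be a space of functions containing the constants. A *$(t,\varepsilon)$-witness* for $\mathcal G$ consists of a function $v$ and distributions $\nu_+,\nu_-$ such that

$$\|v\|_\infty\le1,\qquad\|Lv\|_\infty\le2/t,\qquad\nu_+=\nu_-\text{ on }\mathcal G,\qquad(\nu_+-\nu_-)v\ge2\varepsilon .$$

### D.1 From witnesses to hard tasks

**Lemma 3.** *Let $1/2\le t\le H$ and $0<\varepsilon\le1$. Suppose that every such $\mathcal G$ of dimension at most $N+1$ has a $(t,\varepsilon)$-witness. Then for every $\mathcal F$ of dimension at most $N$, there is a $1$-recoverable task, in an environment consistent with $P$, on which every $h\in\mathcal F$ loses at least $\varepsilon^3\min\{1,t/T\}/2592$ from every $\rho$. If the witnesses satisfy $\nu_+\le2\mu$, then $C_\mu(\pi^\star)\le2$.*

*Proof.* Set

$$D=\frac4\varepsilon,\quad p=\frac D{D+t},\quad\alpha=\frac t{12D},\quad\beta'=\beta(1-p),\quad\omega=\frac{1-\lambda}{1-\beta'}\le1,$$

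and let $R=(1-\beta')(I-\beta'P)^{-1}$. Take a witness for $\mathcal G=\mathbb R\mathbf 1+R\mathcal F$. We have $v-Rv=\frac{\beta'}{1-\beta'}RLv$ and $\frac{\beta'}{1-\beta'}\le t/D$. Thus $\|v-Rv\|_\infty\le\varepsilon/2$, and

$$(\nu_+-\nu_-)Rv\ge\varepsilon . \tag{12}$$

*The environment.* There is one action for each state $x$, with $\nu_x=\delta_x$, and one more action $\star$, with $\nu_\star=\nu_+$. Put $V=\alpha v$ and $g=\gamma p\omega\alpha\varepsilon/2\le1/24$. Define

$$\mathcal P_a(s,\cdot)=(1-p)P(s,\cdot)+p\nu_a,\qquad r(s,a)=\tfrac12+V(s)-\gamma\mathcal P_aV(s)+g\mathbf 1_{a=\star}.$$

The behavior policy $\pi(x\mid s)=P(s,x)$ induces $P$. The rewards lie in $[0,1]$, because $|V-\gamma\mathcal P_aV|\le2\alpha/t+2p\alpha+\alpha/H<1/4$.

The terms in $V$ telescope along trajectories. Always playing $\star$ is therefore optimal, and $V^\star-\mathcal T_\pi V^\star=g$. Any policy that never plays $\star$ loses exactly $g$. If $\nu_+\le2\mu$, then $\mathcal P_\star$ preserves the set of distributions bounded by $2\mu$, which proves the coverage claim.

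*The planner.* Let $h\in\mathcal F$, $Y=\lambda W_h+(1-\lambda)h$ and $\Delta=Y-V$. Then

$$r(\cdot,a)+\gamma\mathcal P_aY=\tfrac12+V+\gamma(1-p)P\Delta+\big[\gamma p\,\nu_a\Delta+g\mathbf 1_{a=\star}\big].$$

The bracket does not depend on the state, so $W_h-V=\gamma(1-p)P\Delta+\text{const}$. Substituting into the definition of $\Delta$ gives $\Delta=\beta'P\Delta+(1-\lambda)(h-V)+\text{const}$, that is,

$$\Delta=\omega R(h-V)+\text{const}.$$

Since $Rh\in\mathcal G$, (12) yields $(\nu_--\nu_+)\Delta\ge\omega\alpha\varepsilon$. The action $x$ maximizing $\Delta(x)$ thus has $\gamma p\Delta(x)\ge\gamma p\,\nu_+\Delta+2g$. So $\pi_h$ never plays $\star$, and it loses $g$.

Finally, $\gamma\ge1/2$ and $p\alpha\ge1/(12(2D+1))\ge\varepsilon/108$. Also $1-\beta'\le1/T+(D+1)/t$, which gives $\omega\ge\varepsilon\min\{1,t/T\}/6$. These bounds give the stated value. □

### D.2 Proof of Theorem 2

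Let $j=2N+2$ in part (a) and $j=4N+4$ in part (b). Put $t=\min\{H,\tau_{j-1}\}$ and $R_t=(I+tL)^{-1}$. Both $R_t$ and $R_t^*$ are stochastic. On the span of the first $j$ right singular vectors $\psi_i$ of $L$,

$$\|(I+tL)\psi\|_2\le2\|\psi\|_2 . \tag{13}$$

Let $\mathcal B$ be the unit ball of $\|\cdot\|_\infty$. Each $v=R_tf\in R_t\mathcal B$ satisfies the first two witness conditions, because $tLv=f-v$.

Fix $\mathcal G$ of dimension at most $N+1$. Suppose that all of $R_t\mathcal B$ lies within $\varepsilon$ of $\mathcal G$, in $\|\cdot\|_\infty$ for (a) or in $\|\cdot\|_1$ for (b). The approximants have norm at most $1+\varepsilon$. Taking an $\varepsilon$-net of that ball in $\mathcal G$, we can split $R_t\mathcal B$ into at most $(3+2/\varepsilon)^{N+1}$ pieces of diameter at most $4\varepsilon$. We contradict this by comparing volumes, as in Carl & Triebel (1980).

*(a)* By (13), $s_j(R_t)\ge1/2$. Let $\mathcal E$ be spanned by the top $j$ eigenvectors of $R_tR_t^*$. The set $R_tR_t^*(\mathcal B\cap\mathcal E)$ lies in $R_t\mathcal B\cap\mathcal E$ and has volume at least $4^{-j}\operatorname{vol}(\mathcal B\cap\mathcal E)$. Each piece meets $\mathcal E$ within a translate of $4\varepsilon(\mathcal B\cap\mathcal E)$. Hence

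$$1\le(3+2/\varepsilon)(16\varepsilon)^2,$$

which fails for $\varepsilon=1/600$. So some $v\in R_t\mathcal B$ has distance more than $\varepsilon$ from $\mathcal G$. By duality there is a signed measure $\nu$, with $\sum_s|\nu(s)|=1$, that vanishes on $\mathcal G$ and has $\nu v>\varepsilon$. It has total mass zero, so twice its positive and negative parts are distributions $\nu_\pm$. These complete a witness.

*(b)* For $\psi$ as in (13), $\|\psi\|_2^2=\langle R_t^*\psi,(I+tL)\psi\rangle$, so $\|R_t^*\psi\|_2\ge\|\psi\|_2/2$. Thus the vectors $z_s=(R_t^*\psi_i(s))_{i\le j}$ satisfy $\sum_s\mu(s)z_sz_s^\top\succeq I/4$. Jensen's inequality gives $|z_s|^2\le Aj$.

The map $v\mapsto(\langle\psi_i,v\rangle)_{i\le j}$ sends $R_t\mathcal B$ onto the zonotope $\sum_s[-1,1]\,\mu(s)z_s$. By Hadamard's inequality and the Cauchy–Binet formula, its volume is

$$2^j\sum_{|S|=j}|\det(z_s)_{s\in S}|\prod_{s\in S}\mu(s)\ \ge\ \frac{2^j}{(Aj)^{j/2}}\det\Big(\sum_s\mu(s)z_sz_s^\top\Big)\ \ge\ (4Aj)^{-j/2}.$$

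Each piece has diameter at most $\sqrt{8\varepsilon}$ in $\|\cdot\|_2$, since its functions are bounded by one. A Euclidean ball of that radius in $\mathbb R^j$ has volume at most $(18\cdot8\varepsilon/j)^{j/2}$. Hence

$$1\le(3+2/\varepsilon)(576A\varepsilon)^2,$$

which fails when $\varepsilon$ is a small absolute multiple of $A^{-2}$. By duality there are $v\in R_t\mathcal B$ and $u\perp\mathcal G$ with $\|u\|_\infty\le1$ and $\langle u,v\rangle>\varepsilon$. Then $\nu_\pm=(1\pm u)\mu\le2\mu$ complete a witness.

In both cases Lemma 3 finishes the proof. □

### D.3 The logarithm is needed

Let $P$ be simple random walk on a large $3$-regular expander, so that $\tau_1=O(1)$ and $\Lambda=\Theta(\log n)$. Let $N\le\sqrt n$ and $H\ge t:=\frac18\log_2n$. Greedy selection gives $N+2$ states at mutual distance greater than $2t$.

For any $\mathcal G$ of dimension at most $N+1$, some nonzero signed measure $\nu$ on these states vanishes on $\mathcal G$. Its normalized positive and negative parts, together with

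$$v=\sum_x\operatorname{sign}\nu(x)\,\big(1-\operatorname{dist}(\cdot,x)/t\big)_+ ,$$

form a $(t,1)$-witness. Lemma 3 gives $\mathfrak R_N=\Omega(\min\{1,\Lambda/T\})$, although every $\tau_k$ is bounded.

## E PROOF OF THEOREM 3

**Construction.** Put $\epsilon=1/H<1/12$. The states are a base $b$, an upward gate $u$, a plateau $G$ of $n-3$ states, and a downward gate $z$.

| State | Action *wait* | Action *go* |
|---|---|---|
| $b$ | reward $1/4$, stay | reward $0$, move to $u$ with probability $2\epsilon$, otherwise stay |
| $u$ | reward $0$, stay | reward $0$, move to a uniform state of $G$ |
| $z$ | reward $0$, stay | reward $0$, move to $b$ |

On $G$ both actions give reward $1$. They keep the state with probability $3/4$, move to $z$ with probability $\epsilon$, and otherwise move to a uniform state of $G$.

Under the uniform policy, the stationary masses of $(b,u,G,z)$ are proportional to $(1,2\epsilon,1,2\epsilon)$, and $\mu$ is uniform within $G$. Let $\pi'$ always go. It preserves the measure obtained from $\mu$ by doubling the mass of $G$. This measure lies between $\mu$ and $2\mu$, so $C_\mu(\pi')\le2$.

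**The spectrum.** On the $(n-4)$-dimensional space of mean-zero functions supported on $G$, $P$ is multiplication by $3/4$. The orthogonal complement has the orthogonal basis

$$\mathbf 1,\qquad e_1=\mathbf 1_{\{u,z\}}-\mu(\{u,z\}),\qquad e_2=\mathbf 1_G-\mathbf 1_b,\qquad e_3=\mathbf 1_z-\mathbf 1_u .$$

Direct computation gives $\|e_3\|_2^2=2\epsilon\|e_2\|_2^2$ and

$$Pe_1=(\tfrac12-\epsilon)e_1,\qquad Pe_2=(1-\epsilon)e_2-\tfrac12e_3,\qquad Pe_3=\epsilon e_2+\tfrac12e_3 .$$

After normalizing $e_2$ and $e_3$, $P$ acts on their span by

$$Z=\begin{pmatrix}1-\epsilon&\sqrt{\epsilon/2}\\-\sqrt{\epsilon/2}&1/2\end{pmatrix}.$$

**Proof of (b).** The matrix $I-Z$ has determinant $\epsilon$ and norm in $[1/2,2]$. The remaining singular values of $L$ are $0$, $1/4$ and $1/2+\epsilon$. Thus $\tau_2\le4$ and $\tau_1\le2H$. Also $\mu_{\min}\ge1/(3nH)$, so $\Lambda=O(\log nH)$. Apply Proposition 1 and Theorem 1(a) with $k=2$ and $m=\lceil\Lambda\rceil$.

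**The low eigenvectors.** Since $Z^\top$ is the conjugate of $Z$ by $\operatorname{diag}(1,-1)$, each $\operatorname{Sym}(Z^t)$ is diagonal. So $e_3$ is an eigenvector of $\operatorname{Sym}(P^t)$ with eigenvalue $(Z^t)_{22}$.

The characteristic polynomial of $Z$ is positive at $1/2$ and negative at $3/4$. Its roots therefore satisfy $1/2<\alpha_2<3/4<\alpha_1$. For $t\ge1$,

$$(Z^t)_{22}=\alpha_2^t+\frac{1/2-\alpha_2}{\alpha_1-\alpha_2}\big(\alpha_1^t-\alpha_2^t\big)<(3/4)^t .$$

Hence, for every lag distribution, $e_1$ and $e_3$ are eigenvectors of $\operatorname{Sym}\mathbb E[P^K]$ with eigenvalues strictly below $\mathbb E(3/4)^K$. At least $n-3$ eigenvalues are greater than or equal to this number.

It follows that every $h\in\mathcal F$ is orthogonal to $e_1$ and $e_3$. Adding a constant to $h$ does not change the greedy actions. We may therefore assume that $h(u)=h(z)=0$, that $h(b)=-x$, and that $h$ has average $x$ on $G$, for some $x\in\mathbb R$.

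**The planner waits at $b$ or at $z$.** Let $Y=\lambda W_h+(1-\lambda)h$, so that $Y=h/T+\lambda\mathcal TY$. Let $y$ be the average of $Y$ on $G$. At the gates,

$$Y(z)=\beta\max\{Y(z),Y(b)\},\qquad Y(u)=\beta\max\{Y(u),y\},$$

and in particular $Y(z)\ge0$.

Suppose that *go* is greedy at both $z$ and $b$. The first condition gives $Y(b)\ge Y(z)\ge0$. The second gives $2\epsilon\gamma(Y(u)-Y(b))\ge1/4$. Then $Y(u)>0$, so $Y(u)=\beta y$, and

$$y\ge Y(u)\ge Y(b)+H/8\ge H/8 .$$

Averaging the equation for $Y$ over $G$, and using $Y(z)\le y$, gives $y\le x/T+1+\lambda y$. Thus $y\le x+T$. The equation at $b$ gives $Y(b)\le-x/T+Y(b)+2\epsilon y$, so $x\le2Ty/H\le y/6$. Together these imply $y\le6T/5\le H/10$, a contradiction.

**Waiting is costly.** Let $v$ be the value of a stationary policy, multiplied by $1-\gamma$. It is constant on $G$, with $(2-\epsilon)v_G=1+\gamma v_z$. Moreover $J_\mu=(v_b+v_G)/2+O(\epsilon)$.

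- Under $\pi'$, $v_z=\gamma v_b$ and $(3-2\epsilon)v_b=2\gamma^2v_G$. Hence $v_G=3/4+O(\epsilon)$ and $v_b=1/2+O(\epsilon)$, so $J_\mu(\pi')=5/8+O(\epsilon)$.
- A policy that waits at $b$ has $v_z\le v_b=1/4$. Its return is at most $7/16+O(\epsilon)$.
- A policy that waits at $z$ has $v_z=0$, $v_G=1/2+O(\epsilon)$ and $v_b\le\max\{1/4,v_G\}$. Its return is at most $1/2+O(\epsilon)$.

The implied constants are absolute. The loss of $\pi_h$ is therefore at least $1/8-O(1/H)$, which is at least $1/10$ for $H\ge H_0$. This proves (a). □
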